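\documentclass{article}
\usepackage{amssymb,amsmath,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\toP}{\overset{\mathcal{P}}{\longrightarrow}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\IF}{\mathcal{IF}}

\begin{document}

\title{A short proof of the chi-square limit of robust two-sample Wald-type tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent samples can be compared robustly through Wald-type statistics built on
minimum density power divergence estimators. The main theorem on these statistics, due to
Ghosh, Martin, Basu and Pardo, gives their chi-square limit under the null hypothesis, under
local alternatives and under shrinking contamination. We prove it in one argument, under the
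original regularity conditions, for both simple and composite hypotheses. One characteristic
function computation handles the local alternative and the contamination together. One
contraction inequality then gives the existence, rate and linear expansion of the estimator.
Asymptotic normality of the estimator is proved rather than quoted, and no use is made of
contiguity, empirical processes or differentiability of statistical functionals.
\end{abstract}

\section{Introduction}\label{SEC:intro}

Comparing a treatment group with a control group is among the most common tasks of applied
statistics, and a few outlying observations can reverse the outcome. To use a robust test for
this task, one needs to know its critical values, its power near the null hypothesis, and the
way its level and power respond to contamination.

Formally, let $\{F_\theta:\theta\in\Theta\}$ be a model with densities $f_\theta$ relative to a
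$\sigma$-finite measure $\mu$, where $\Theta\subset\mathbb{R}^p$ is open. We observe independent
samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ with parameters $\theta_1$ and $\theta_2$. The null
hypothesis is $\theta_1=\theta_2$ or, more generally, $\psi(\theta_1,\theta_2)=0$.
Wald-type tests based on the minimum density power divergence estimator (MDPDE) of
\citet{BHHJ} were developed for one sample by \citet{BMMP} and \citet{GMMP}, and for two
samples by \citet{GMBP}. We refer to the last paper as GMBP and follow the numbering of its
arXiv version. Its main result is the chi-square limit of the test statistics. This is stated
under the null hypothesis (Theorems 2.1 and 3.1 there), under local alternatives (Theorems 2.5
and 3.4), and in its strongest form under contaminated local alternatives (Theorems 2.6 and
3.6). We prove the strongest form, which contains the others.

Nearly all the work lies in the asymptotic normality of the MDPDE. For a fixed distribution,
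GMBP quote it from \citet{BHHJ,BSP}. The argument follows the likelihood proof of
\citet{Lehmann}: a cubic expansion of the criterion on small spheres gives a consistent root,
and a second expansion and a lemma on random linear systems give its limit law.
\citet{JS} obtain a shorter derivation from an empirical process theorem
\citep[Theorem 5.23]{vdV}, assuming a bounded estimating function. Neither result covers
distributions that change with the sample size. For these, GMBP centre the estimator at the
value of the divergence functional, assert normality about this moving centre, and then expand
the functional at a moving distribution.

There are two standard ways to justify a limit of this kind. Fr\'echet differentiability, as
used by \citet{HR}, is suited to bounded influence functions, and the theorem does not assume
boundedness. Local asymptotic normality and Le Cam's lemmas \citep[Chapters 6 and 7]{vdV}
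handle the local alternative, but the contamination needs a further argument because it
destroys contiguity. Indeed, if mass $\varepsilon/\sqrt n$ is placed at $x$, the sample contains
$x$ with probability tending to one, whereas in a continuous model this event has probability
zero.

Our proof evaluates everything at the fixed null parameter. The estimator is then controlled by
three sample means of fixed functions. The characteristic function of one observation is linear
in its distribution, so the local alternative and the contamination each add one term to the
usual proof of the central limit theorem.

The individual devices are classical. The contraction method for estimating equations is that
of \citet{YJ} and \citet{JacodS}, which are the closest earlier proofs of Lemma~\ref{LEM:root}.
The $L^1$ argument in Lemma~\ref{LEM:means} is that of \citet{Scheffe}; a related use appears
in \citet[Lemma 7.6]{vdV}. Of the two shifts in that lemma, the first is the one given by
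Le Cam's third lemma, and the second is familiar from \citet{HC} and \citet{HRRS}. The final
delta method step is as in GMBP. What we contribute is the direct joint computation of the two
shifts from the stated conditions, and the short complete proof that results.

Section~\ref{SEC:MDPDE} gives the conditions and the two lemmas. Sections~\ref{SEC:simple}
and~\ref{SEC:general} state the theorem for simple and composite hypotheses, and
Section~\ref{SEC:conclusion} discusses its scope. All proofs are in Appendix~\ref{APP}.

\subsection{Minimum density power divergence estimator: Conditions and local asymptotics}
\label{SEC:MDPDE}

Fix $\beta\ge0$. Let $\nabla$ denote differentiation in $\theta$, let $|\cdot|$ be the Euclidean
norm and $\|\cdot\|$ the operator norm, and write $\Pn h=n^{-1}\sum_{k=1}^n h(X_k)$. The
criterion defining the MDPDE is $\Pn V_\theta$, where
\[
V_\theta=\int f_\theta^{1+\beta}d\mu-\Big(1+\frac1\beta\Big)f_\theta^\beta\quad(\beta>0),
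\qquad V_\theta=-\ln f_\theta\quad(\beta=0).
\]
With $u_\theta=\nabla\ln f_\theta$, put
\begin{gather*}
\xi_\beta(\theta)=\int u_\theta f_\theta^{1+\beta}d\mu,\qquad
J_\beta(\theta)=\int u_\theta u_\theta^Tf_\theta^{1+\beta}d\mu,\\
K_\beta(\theta)=\int u_\theta u_\theta^Tf_\theta^{1+2\beta}d\mu
-\xi_\beta(\theta)\xi_\beta(\theta)^T,\qquad
\Sigma_\beta=J_\beta^{-1}K_\beta J_\beta^{-1},\\
\IF(x;\theta)=J_\beta(\theta)^{-1}\{u_\theta(x)f_\theta^\beta(x)-\xi_\beta(\theta)\}.
\end{gather*}
The last expression is the influence function of the MDPDE, but we use it only as notation.

Fix $\theta_0\in\Theta$, let $E$ denote expectation under $F_{\theta_0}$, and write
$u=u_{\theta_0}$. GMBP assume conditions (A)--(D) of \citet[p.~429]{Lehmann} and (D1)--(D5) of
\citet[p.~304]{BSP}, with $\Sigma_\beta$ well defined. We need only the following part of these
assumptions, on a closed ball $B\subset\Theta$ with centre $\theta_0$ and radius $\delta>0$.
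\begin{itemize}
\item[(C1)] The densities have a common support. For almost every $x$ in it, $f_\theta(x)$ is
three times continuously differentiable in $\theta\in B$.
\item[(C2)] $Eu=0$ and $E[uu^T]=-E[\nabla u_{\theta_0}]$, all these expectations being finite.
\item[(C3)] The integral $\int f_\theta^{1+\beta}d\mu$ can be differentiated three times under
the integral sign. The matrices $J_\beta(\theta_0)$ and $K_\beta(\theta_0)$ are finite, and
$J_\beta(\theta_0)$ is positive definite.
\item[(C4)] The third derivatives of $\ln f_\theta(x)$ and of $V_\theta(x)$ are bounded,
uniformly in $\theta\in B$, by an $F_{\theta_0}$-integrable function of $x$.
\end{itemize}

Two conventions should be made explicit. First, these conditions are local. As in the normality
theorem on which GMBP rely \citep[see][Section 2]{BMMP}, the MDPDE therefore means a consistent
sequence of roots of
\begin{equation}\label{EQ:est}
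\Pn\nabla V_\theta=0 .
\end{equation}
We prove that such a sequence exists, and our results hold for every such sequence. This
includes the global minimizer whenever it is consistent. Second, a contamination point $x$ is
understood to be a point at which $V_\theta(x)$ has bounded third derivatives on $B$, as in
(C4). Some such proviso is unavoidable, because densities can be altered on a null set.

In both lemmas, (C1)--(C4) hold and $X_1,\dots,X_n$ are independent with distribution
\begin{equation}\label{EQ:Gn}
G_n=\Big(1-\frac{\varepsilon}{\sqrt n}\Big)F_{\theta_n}+\frac{\varepsilon}{\sqrt n}\wedge_x,
\qquad \sqrt n(\theta_n-\theta_0)\to\Delta ,
\end{equation}
where $\wedge_x$ is the unit mass at $x$, $\varepsilon\ge0$, $\Delta\in\mathbb{R}^p$ and $n$ is
large. We call this a sample \emph{of type} $(\theta_0,\Delta,\varepsilon,x)$. An ordinary
sample from $F_{\theta_0}$ is the case $\theta_n=\theta_0$, $\varepsilon=0$.

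\begin{lemma}\label{LEM:means}
Let $h$ be a measurable function with values in $\mathbb{R}^d$.
\begin{itemize}
\item[(a)] If $E|h|<\infty$, then $\Pn h\toP Eh$.
\item[(b)] If $Eh=0$ and $E|h|^2<\infty$, then
$\sqrt n\,\Pn h\toL N\big(E[hu^T]\Delta+\varepsilon h(x),\,E[hh^T]\big)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{LEM:root}
The matrix $\Sigma_\beta(\theta_0)$ is positive definite. If $\delta$ is small enough, then
with probability tending to one (\ref{EQ:est}) has exactly one root $\widehat\theta$ in $B$, and
\[
\sqrt n(\widehat\theta-\theta_0)\toL
N\big(\Delta+\varepsilon\IF(x;\theta_0),\,\Sigma_\beta(\theta_0)\big).
\]
Any consistent sequence of roots equals $\widehat\theta$ with probability tending to one.
\end{lemma}

\section{The Simple Two-Sample Problem}\label{SEC:simple}

Let $\widehat\theta_1$, $\widehat\theta_2$ and $\widehat\theta_0$ be the MDPDEs from the first,
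the second and the pooled sample, and let $\nu=nm/(n+m)$. The statistic of GMBP for
$H_0:\theta_1=\theta_2$ is
\[
T_{m,n}^{(\beta)}=\nu\,(\widehat\theta_1-\widehat\theta_2)^T
\Sigma_\beta(\widehat\theta_0)^{-1}(\widehat\theta_1-\widehat\theta_2).
\]
We retain their additional assumption.

\medskip\noindent\textbf{Assumption (A):} The sample sizes tend to infinity with
$m/(m+n)\to\omega\in(0,1)$, and $\Sigma_\beta$ is continuous.

\begin{theorem}\label{THM:simple}
Assume (A), and (C1)--(C4) at $\theta_0$. Let the two samples be independent, of types
$(\theta_0,\Delta_j,\varepsilon_j,x_j)$ for $j=1,2$, and put
$\widetilde\Delta_j=\Delta_j+\varepsilon_j\IF(x_j;\theta_0)$. Then
\[
T_{m,n}^{(\beta)}\toL\chi^2_p\big(W^T\Sigma_\beta(\theta_0)^{-1}W\big),\qquad
W=\sqrt\omega\,\widetilde\Delta_1-\sqrt{1-\omega}\,\widetilde\Delta_2 ,
\]
where $\chi^2_p(\lambda)$ is the chi-square law with $p$ degrees of freedom and non-centrality
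$\lambda$.
\end{theorem}

Setting every $\Delta_j$ and $\varepsilon_j$ to zero gives the null law $\chi_p^2$, which is
Theorem 2.1 of GMBP. Setting $\varepsilon_1=\varepsilon_2=0$ gives their Theorem 2.5. The three
cases of their Theorem 2.6 are $(\varepsilon_1,\varepsilon_2)=(\varepsilon,0)$,
$(0,\varepsilon)$ and $(\varepsilon,\varepsilon)$.

\begin{example}[Two normal means with unit variances]
\normalfont
Take the model $N(\theta,1)$ and $\theta_0=0$. Then
$\IF(x;0)=(1+\beta)^{3/2}xe^{-\beta x^2/2}$ and
$\Sigma_\beta=(1+\beta)^3(1+2\beta)^{-3/2}$. If the null hypothesis holds and only the first
sample is contaminated, the non-centrality is
$\omega\varepsilon_1^2(1+2\beta)^{3/2}x_1^2e^{-\beta x_1^2}$. This is bounded in $x_1$ exactly
when $\beta>0$. The same proof covers the bounded and the unbounded case.
\end{example}

\section{General Composite Hypotheses}\label{SEC:general}

Now consider $H_0:\psi(\theta_1,\theta_2)=0$, where $\psi$ takes values in $\mathbb{R}^r$.

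\medskip\noindent\textbf{Assumption (B):} The $p\times r$ matrices
$\Psi_j=\partial\psi^T/\partial\theta_j$, $j=1,2$, exist, are continuous in
$(\theta_1,\theta_2)$ and have rank $r$.

\medskip\noindent The statistic of GMBP is
\[
\widetilde T_{m,n}^{(\beta)}=\nu\,\psi(\widehat\theta_1,\widehat\theta_2)^T
\widetilde\Sigma_\beta(\widehat\theta_1,\widehat\theta_2)^{-1}
\psi(\widehat\theta_1,\widehat\theta_2),
\]
where
\[
\widetilde\Sigma_\beta(\theta_1,\theta_2)=\omega\Psi_1^T\Sigma_\beta(\theta_1)\Psi_1
+(1-\omega)\Psi_2^T\Sigma_\beta(\theta_2)\Psi_2 .
\]
It is the squared length of
$Z_{m,n}=\sqrt\nu\,\widetilde\Sigma_\beta(\widehat\theta_1,\widehat\theta_2)^{-1/2}
\psi(\widehat\theta_1,\widehat\theta_2)$.

\begin{theorem}\label{THM:general}
Let $\psi(\theta_{10},\theta_{20})=0$. Assume (A), (B), and (C1)--(C4) at $\theta_{10}$ and
$\theta_{20}$. Let the two samples be independent, of types
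$(\theta_{j0},\Delta_j,\varepsilon_j,x_j)$ for $j=1,2$, and put
\[
\widetilde\Delta_j=\Delta_j+\varepsilon_j\IF(x_j;\theta_{j0}),\qquad
W_\psi=\sqrt\omega\,\Psi_1^T\widetilde\Delta_1+\sqrt{1-\omega}\,\Psi_2^T\widetilde\Delta_2 .
\]
Then, with $\Psi_1$, $\Psi_2$ and $\widetilde\Sigma_\beta$ evaluated at
$(\theta_{10},\theta_{20})$,
\[
Z_{m,n}\toL N\big(\widetilde\Sigma_\beta^{-1/2}W_\psi,\,I_r\big)
\qquad\text{and}\qquad
\widetilde T_{m,n}^{(\beta)}\toL\chi_r^2\big(W_\psi^T\widetilde\Sigma_\beta^{-1}W_\psi\big).
\]
\end{theorem}

The same specializations as before give Theorems 3.1, 3.4 and 3.6 of GMBP. (In the third case
of their Theorem 3.6, the first argument $\widetilde\Delta_2$ is a misprint for
$\widetilde\Delta_1$.)

\subsection{Special Case: One-Sided Alternatives}

For $r=1$, the variable $Z_{m,n}$ is the signed statistic that GMBP use against
$H_1:\psi(\theta_1,\theta_2)>0$. The first limit in Theorem~\ref{THM:general} therefore
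contains their Theorems 4.1--4.3, and it gives the following at once.

\begin{corollary}
Let $r=1$ in Theorem~\ref{THM:general}, and let $\Phi$ be the standard normal distribution
function. The probability that $Z_{m,n}$ exceeds $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ tends to
$1-\Phi\big(z_{1-\alpha}-\widetilde\Sigma_\beta^{-1/2}W_\psi\big)$.
\end{corollary}

\section{Concluding remarks}\label{SEC:conclusion}

Apart from calculus, the proof uses dominated convergence, L\'evy's continuity theorem, the
contraction principle, and the Slutsky and continuous mapping theorems. Under the null
hypothesis, Lemma~\ref{LEM:means} is just the ordinary law of large numbers and central limit
theorem. The saving in that case is that the single inequality (\ref{EQ:key}) replaces separate
proofs of consistency and normality, and no uniform law of large numbers is needed. Under local
alternatives and contamination, the identity (\ref{EQ:cf}) replaces the expansion of the
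functional and the limit theorem about a moving centre. Compared with the route through
contiguity, it replaces local asymptotic normality, Le Cam's first and third lemmas, and the
separate treatment of the point mass.

We have not rederived the influence function formulas of GMBP. Nor do we claim their normal
approximations at a fixed alternative (their Theorems 2.2 and 3.2), which the chi-square limit
does not use. As stated in the arXiv version, those two results omit the fluctuation of the
estimated covariance matrix and can fail. For example, take Poisson samples with $n=m$ and
$\beta=0$. Both statistics equal $\nu\,l(\bar X,\bar Y)$ with $l(a,b)=2(a-b)^2/(a+b)$. At
$(\theta_1,\theta_2)=(3,1)$ we have $l=2$ and $\nabla l=(3/2,-5/2)^T$. Hence
$\sqrt\nu\{l(\bar X,\bar Y)-2\}$ has asymptotic variance
$\frac12(3\cdot\frac94+\frac{25}4)=\frac{13}2$, whereas both stated formulas give $8$.

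\appendix
\section{Proofs of the Results}\label{APP}

\subsection{Proof of Lemma \ref{LEM:means}}

Let $t_n=\theta_n-\theta_0$, and define $c_n$ on the common support by
\[
f_{\theta_n}/f_{\theta_0}=1+t_n^Tu+c_n/n .
\]
By Taylor's theorem, $c_n\to c=\frac12\Delta^T(\nabla u_{\theta_0}+uu^T)\Delta$ almost
everywhere. Since densities integrate to one, (C2) gives $Ec_n=0=Ec$. The inequality
$y-1\ge\ln y$ shows that, for large $n$,
\[
c_n\ge n\{\ln(f_{\theta_n}/f_{\theta_0})-t_n^Tu\}
\ge-\tfrac12\,n|t_n|^2\sup_{\theta\in B}\|\nabla u_\theta\| .
\]
Here $n|t_n|^2$ is bounded, and the supremum is integrable by (C2) and (C4). So $(c-c_n)^+$ is
dominated, and
\begin{equation}\label{EQ:L1}
E|c_n-c|=2E(c-c_n)^+\to0 .
\end{equation}

Fix $s\in\mathbb{R}^d$ and let $v=s^Th$. Define $g_n$, $g$ and $\kappa$ as follows.
\[
\begin{array}{c|cccc}
 & g_n & g=\lim\sqrt n\,g_n & \text{bound on }|\sqrt n\,g_n| & \kappa=\lim nEg_n\\ \hline
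\text{(a)} & e^{iv/n}-1 & 0 & \sqrt{2|v|} & iEv\\
\text{(b)} & e^{iv/\sqrt n}-1 & iv & |v| & -\frac12Ev^2
\end{array}
\]
The entries follow from $|e^{iy}-1|\le\min(2,|y|)$, from $|e^{iy}-1-iy|\le y^2/2$, and from
dominated convergence. In both cases the bound is square integrable, $|g_n|\le2$, and $g_n\to0$
pointwise. By (\ref{EQ:Gn}),
\begin{equation}\label{EQ:cf}
n\!\int\! g_n\,dG_n=\Big(1-\frac\varepsilon{\sqrt n}\Big)
\Big\{nEg_n+E\big[(\sqrt n\,t_n^Tu)\sqrt n\,g_n\big]+E[c_ng_n]\Big\}
+\varepsilon\sqrt n\,g_n(x).
\end{equation}
The second term in braces tends to $E[g\,u^T]\Delta$ by dominated convergence, since
$E|u|^2<\infty$. The third has modulus at most $2E|c_n-c|+E|c\,g_n|$, which tends to zero by
(\ref{EQ:L1}) and dominated convergence. Thus (\ref{EQ:cf}) tends to
\[
z=\kappa+E[g\,u^T]\Delta+\varepsilon g(x).
\]
The characteristic function at $s$ of $\Pn h$ in case (a), and of $\sqrt n\,\Pn h$ in case (b),
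is $(1+\int g_n\,dG_n)^n$, which tends to $e^z$. In case (a), $z=is^TEh$. In case (b),
\[
z=is^T\{E[hu^T]\Delta+\varepsilon h(x)\}-\tfrac12s^TE[hh^T]s .
\]
L\'evy's continuity theorem gives both assertions. \hfill$\square$

\subsection{Proof of Lemma \ref{LEM:root}}\label{APP:root}

Write $J=J_\beta(\theta_0)$ and $w_\theta=u_\theta f_\theta^\beta$, and put
\[
\varphi_\theta=-(1+\beta)^{-1}J^{-1}\nabla V_\theta=J^{-1}\{w_\theta-\xi_\beta(\theta)\},
\qquad \varphi=\varphi_{\theta_0}=\IF(\cdot\,;\theta_0).
\]
Then
\begin{equation}\label{EQ:moments}
E\varphi=0,\qquad E[\varphi\varphi^T]=\Sigma_\beta(\theta_0),\qquad
E[\varphi u^T]=I_p,\qquad E[\nabla\varphi_{\theta_0}]=-I_p .
\end{equation}
The first three identities follow from the definitions and $Eu=0$. For the fourth,
differentiate $\xi_\beta(\theta)=\int w_\theta f_\theta\,d\mu$ using (C3), which gives
$\nabla\xi_\beta(\theta_0)=E[\nabla w_{\theta_0}]+J$. (When $\beta=0$ this is (C2).) By the
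third identity, $s^T\varphi=0$ almost surely forces $s=0$. So $\Sigma_\beta(\theta_0)$ is
positive definite.

The roots of (\ref{EQ:est}) are the fixed points of
\[
A_n(\theta)=\theta+\Pn\varphi_\theta .
\]
By (C4) there is a finite function $M\ge0$ with $EM<\infty$ such that
$\|\nabla\varphi_\theta-\nabla\varphi_{\theta_0}\|\le M|\theta-\theta_0|$ for all $\theta\in B$,
both almost everywhere and at the contamination point. Hence, almost surely,
\[
\|\nabla A_n(\theta)\|\le a_n+b_n|\theta-\theta_0|\quad\text{on }B,
\qquad a_n=\|I_p+\Pn\nabla\varphi_{\theta_0}\|,\quad b_n=\Pn M .
\]
Lemma~\ref{LEM:means} and (\ref{EQ:moments}) give
\begin{equation}\label{EQ:three}
a_n\toP0,\qquad b_n\toP EM,\qquad
\sqrt n\,\Pn\varphi\toL N\big(\Delta+\varepsilon\varphi(x),\Sigma_\beta(\theta_0)\big).
\end{equation}
Take $\delta$ so small that $\delta\,EM<1/2$. With probability tending to one,
$a_n+b_n\delta\le1/2$ and $|\Pn\varphi|\le\delta/2$. On this event $A_n$ is
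$\frac12$-Lipschitz on $B$ and moves the centre by at most $\delta/2$, so it maps $B$ into
itself. It therefore has exactly one fixed point $\widehat\theta$ in $B$. This point is
measurable, being the limit of the iterates from $\theta_0$. Off the event, set
$\widehat\theta=\theta_0$. On the event,
\begin{equation}\label{EQ:key}
|\widehat\theta-\theta_0-\Pn\varphi|=|A_n(\widehat\theta)-A_n(\theta_0)|
\le\big(a_n+b_n|\widehat\theta-\theta_0|\big)\,|\widehat\theta-\theta_0| .
\end{equation}
The factor in parentheses is at most $1/2$, so
$|\widehat\theta-\theta_0|\le2|\Pn\varphi|=O_P(n^{-1/2})$. That factor is therefore $o_P(1)$,
and (\ref{EQ:key}) becomes
\[
\sqrt n(\widehat\theta-\theta_0)=\sqrt n\,\Pn\varphi+o_P(1).
\]
The limit law now follows from (\ref{EQ:three}). Finally, a consistent sequence of roots lies in
$B$ with probability tending to one, and so agrees with $\widehat\theta$ by uniqueness.
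\hfill$\square$

\subsection{Proof of Theorems \ref{THM:simple} and \ref{THM:general}}

We start with Theorem~\ref{THM:general}. By Lemma~\ref{LEM:root} and independence,
$\sqrt n(\widehat\theta_1-\theta_{10})$ and $\sqrt m(\widehat\theta_2-\theta_{20})$ converge
jointly to independent vectors with laws $N(\widetilde\Delta_j,\Sigma_\beta(\theta_{j0}))$,
$j=1,2$. Also $\nu/n\to\omega$ and $\nu/m\to1-\omega$. Since $\psi$ is differentiable and
vanishes at $(\theta_{10},\theta_{20})$,
\begin{equation}\label{EQ:delta}
\sqrt\nu\,\psi(\widehat\theta_1,\widehat\theta_2)
=\sum_{j=1}^2\Psi_j^T\sqrt\nu\,(\widehat\theta_j-\theta_{j0})+o_P(1)
\toL N(W_\psi,\widetilde\Sigma_\beta).
\end{equation}
The matrix $\widetilde\Sigma_\beta$ is positive definite by (B) and Lemma~\ref{LEM:root}, and
$\widetilde\Sigma_\beta(\widehat\theta_1,\widehat\theta_2)\toP\widetilde\Sigma_\beta$ by
continuity. Slutsky's theorem gives the limit of $Z_{m,n}$. Taking squared lengths gives the
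limit of $\widetilde T^{(\beta)}_{m,n}$.

For Theorem~\ref{THM:simple}, take $\psi=\theta_1-\theta_2$ and
$\theta_{10}=\theta_{20}=\theta_0$ in (\ref{EQ:delta}), so that $W_\psi=W$ and
$\widetilde\Sigma_\beta=\Sigma_\beta(\theta_0)$. It remains to treat the pooled estimator. The
map $A$ of Section~\ref{APP:root} for the pooled sample is the convex combination of the maps
for the two samples, with weights $n/(n+m)$ and $m/(n+m)$. So, with probability tending to one,
it too is a $\frac12$-Lipschitz map of $B$ into itself. Its unique fixed point satisfies
$|\widehat\theta_0-\theta_0|\le2|A(\theta_0)-\theta_0|$, and the right side tends to zero in
probability by (\ref{EQ:three}) applied to each sample. Hence
$\Sigma_\beta(\widehat\theta_0)\toP\Sigma_\beta(\theta_0)$, and Slutsky's theorem applies as
before. \hfill$\square$

\end{document}
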